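# ITERATE-INDEPENDENT CONDITIONING BOUNDS FOR A LAYERED INTERIOR POINT SYSTEM IN CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Newton system of primal-dual interior point methods for convex quadratic programs, in inequality form or in standard form with full row rank. We show that, at every positive iterate, the exact step can be read off a consistent linear system whose effective condition number is at most $16\chi^2$. The quantity $\chi$ may be large, but it is bounded in terms of the Hessian and the constraint matrix alone. No nondegeneracy, strict complementarity or centrality is assumed. The system has one copy of the feasibility equations for each of the $p$ binary orders of magnitude in the interior point scaling, and it requires no factorization or rank decision. We derive bounds on Krylov iterations and on roundoff errors that do not involve the barrier parameter. For formulations whose matrix is affine in the data, we prove that the order $\chi^2$ is optimal in the worst case, and that a bound of this kind for both the system and the recovery of the step requires at least $p/2$ copies.

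**Key words.** primal-dual interior point methods, inexact steps, degeneracy, effective condition number, convex quadratic programming.

## 1. Introduction

The linear systems of Interior Point (IP) methods become ill-conditioned as the complementarity gap $\mu$ tends to zero. On nondegenerate problems this does little harm to direct solvers [6, 24, 25]. Morini and Simoncini [18] extended this conclusion to inexact solves in convex quadratic programming, showing that the components of the step attached to vanishing variables can be recovered far more accurately than the others. Their analysis concerns iterates near a strictly complementary solution with nonsingular Jacobian.

Hypotheses of the same kind support the formulations with bounded condition number in [7, 10, 11, 19]. The recent formulation in [1] keeps the spectrum bounded, but this does not keep it away from zero. On degenerate problems the Jacobian is singular in the limit, and the accuracy of computed steps deteriorates [26].

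Bounds that hold for all iterates are known if one performs an elimination whose pivots depend on the iterate. This is the case for the direct methods in [14, 22] and for maximum weight basis preconditioners [16, 17]. Iterative solvers, however, are usually chosen in order to avoid elimination.

The closest factorization-free approach is due to Bobrovnikova and Vavasis [2]. They sort the weights of a least squares problem into $p$ layers, apply MINRES to a singular system with order $p^2$ blocks of unknowns, and bound the final error under a simplified model of roundoff. To our knowledge, no weight-independent convergence rate has been proved for that method. Chiu and Zhang [4] obtain a related well-conditioned system for semidefinite programs whose scaling has two clusters, assuming strict complementarity and an injectivity condition.

This work asks whether the ill-conditioning caused by the iterate can always be removed without elimination, and at what price. We write the step as a sum of directions, one for each order of magnitude in the IP scaling, and impose the feasibility equations on each direction separately. The results are as follows.

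- The resulting system has effective condition number at most $16\chi^2$, where $\chi$ measures certain *unweighted* column submatrices of the feasibility equations (Theorem 3.2). Neither the constant nor the exponent grows with the number of layers or with the dimension.
- In floating point arithmetic, if the precision is sufficient in terms of $\chi$ and the dimension, the step is computed with an error bound free of $\mu$ (Theorem 5.2).
- In exact arithmetic, a short-step method started at a centered feasible point needs a fixed number of Krylov iterations per step (Theorem 6.1).
- Among formulations affine in the data, both the order $\chi^2$ and the number of copies are optimal in the worst case, up to constant factors (Theorems 7.3 and 7.5). In large dimension, the number of sequential products is optimal at high accuracy among all deterministic matrix-free algorithms (Theorem 7.4).

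Layers come from [2, 23], and estimate (3.4) below is a form of the lifting bound used in [5, 23]. Trading ill-conditioning for redundancy through a stable splitting is a principle of multilevel methods [3, 12]. Theorem 7.4 uses the resisting oracle technique of [20].

Section 2 describes the problem. Section 3 introduces the layered system, and Section 4 studies its inexact solution. Section 5 deals with roundoff and Section 6 with the IP iteration. Lower bounds are proved in Section 7, and conclusions are drawn in Section 8.

**Notation.** Norms are Euclidean, $e$ is the vector of all ones, $e_k$ is a coordinate vector, and $(x,y)$ is a stacked column vector. We set $V=\mathrm{diag}(v)$ and $W=\mathrm{diag}(w)$. The pseudoinverse of $A$ is $A^+$. The *effective condition number* $\kappa(A)=\|A\|\,\|A^+\|$ is the ratio of the extreme nonzero singular values. A vector indexed by a subset is padded with zeros when needed.

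## 2. Preliminaries

Let $H\in\mathbb R^{n\times n}$ be symmetric positive semidefinite and let $J\in\mathbb R^{m\times n}$. We consider the problems

$$\min\ c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Jx-z=d,\ \ x\ge0,\ \ z\ge0,\tag{2.1}$$

$$\min\ c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Jx=d,\ \ x\ge0.\tag{2.2}$$

Only in (2.2) do we assume that $J$ has full row rank. The dual variables are $y$ and $s$.

For (2.1) we set $\nu=n+m$, $v=(x,y)$, $w=(s,z)$, $\Delta=(\Delta v,\Delta w)$ and

$$C=\begin{bmatrix}M&-I\end{bmatrix},\qquad M=\begin{bmatrix}H&-J^T\\J&0\end{bmatrix}.$$

For (2.2) we set $\nu=n$, $v=x$, $w=s$, $\Delta=(\Delta v,\Delta w,\Delta y)$ and

$$C=\begin{bmatrix}H&-I&-J^T\\J&0&0\end{bmatrix}.$$

We denote by $\mathcal I_0$ the set of indices of $\Delta$ beyond the first $2\nu$. It is empty for (2.1). Throughout, $\alpha$ is a fixed number with $\alpha\ge\|C\|$.

At an iterate with $v,w>0$, the Newton system is

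$$C\Delta=-\xi,\qquad W\Delta v+V\Delta w=h.\tag{2.3}$$

Here $\xi=(Hx+c-J^Ty-s,\ Jx-z-d)$, with $z$ absent for (2.2), and the iterate is *feasible* if $\xi=0$. Typically $h=\sigma\mu e-VWe$, with $\mu=v^Tw/\nu$ and $\sigma\in[0,1]$, but we allow any right-hand side.

We define the *weights*

$$a_i=\sqrt{v_i/w_i},\qquad a_{\nu+i}=\sqrt{w_i/v_i},\qquad i=1,\dots,\nu,$$

and the *scaled step* $t=(t_v,t_w)=T\Delta$, with $t_i=\Delta_i/a_i$ for $i\le2\nu$. Let $E=[\,I_\nu\ \ I_\nu\,]$ and $g=(VW)^{-1/2}h$. Then (2.3) becomes

$$C\Delta=-\xi,\qquad ET\Delta=g.\tag{2.4}$$

The scaled step measures each component relative to the iterate, since

$$\frac{\Delta v_i}{v_i}=\frac{(t_v)_i}{\sqrt{v_iw_i}},\qquad \frac{\Delta w_i}{w_i}=\frac{(t_w)_i}{\sqrt{v_iw_i}}.\tag{2.5}$$

Convexity enters only through the following standard fact.

**LEMMA 2.1.** *If $C\Delta=0$, then $\|T\Delta\|\le\|ET\Delta\|$. System (2.4) is square and nonsingular.*

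*Proof.* For both problems, $C\Delta=0$ gives $t_v^Tt_w=\Delta v^T\Delta w=\Delta x^TH\Delta x\ge0$. Hence $\|t\|\le\|t_v+t_w\|$. A solution of the homogeneous system thus has $\Delta v=\Delta w=0$. For (2.2) it also has $J^T\Delta y=0$, so $\Delta y=0$. □

Diagonal scaling does not cure degeneracy. For example, minimize $\frac12(x_1+x_2-1)^2$ over $x\ge0$. On the central path, eliminating $\Delta w$ gives the matrix $A=ee^T+\delta I_2$, with $\delta$ of order $\mu$. Every nonsingular matrix of order two satisfies

$$\kappa(A)\ge\frac{\|A\|_F^2}{2|\det A|}\ge\frac{|A_{11}A_{22}|+|A_{12}A_{21}|}{|\det A|}.$$

The last ratio is invariant under row and column scaling, and in the example it exceeds $1/\delta$.

## 3. The layered system

A *layering with spread $\theta\ge1$* is a sequence of positive thresholds $\tau_1,\dots,\tau_p$ such that $\tau_{k+1}\le\tau_k/2$, $\tau_p\le\min_ia_i$, and the nested sets $\mathcal I_k=\mathcal I_0\cup\{i:a_i\ge\tau_k\}$ satisfy

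$$\tau_k\le a_i\le\theta\tau_k\qquad\text{for } i\in\mathcal I_k\setminus\mathcal I_{k-1}.\tag{3.1}$$

Every iterate has the *dyadic layering*, obtained by rounding each weight down to a power of two and taking the distinct values as thresholds. It has $\theta=2$ and

$$p\le\min\{2\nu,\ 2+\log_2(\max_i a_i/\min_i a_i)\}.$$

Let $C_k$ and $T_k$ consist of the columns of $C$ and $T$ with indices in $\mathcal I_k$. We set

$$\chi=\alpha\max_{0\le k\le p}\|C_k^+\|,$$

omitting $k=0$ if $\mathcal I_0$ is empty. The matrices $C_k$ may have any rank. Since $C_p=C$, we have $\chi\ge1$.

We look for the step in the form

$$\Delta(\zeta)=\sum_{k=1}^p\tau_k\zeta_k,\qquad \zeta=(\zeta_1,\dots,\zeta_p),\quad \zeta_k\in\mathbb R^{\mathcal I_k}.$$

A *splitting* of $\xi$ is a vector $f=(f_1,\dots,f_p)$ with $f_k\in\mathrm{range}(C_k)$ and $\alpha\sum_k\tau_kf_k=-\xi$. Since $C$ has full row rank, the *trivial splitting* $f=(0,\dots,0,-\xi/(\alpha\tau_p))$ is always available. The *layered system* $L\zeta=b$ is

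$$\begin{bmatrix}C_1/\alpha&&\\&\ddots&\\&&C_p/\alpha\\ \tau_1ET_1&\cdots&\tau_pET_p\end{bmatrix}\begin{bmatrix}\zeta_1\\\vdots\\\zeta_p\end{bmatrix}=\begin{bmatrix}f_1\\\vdots\\f_p\\g\end{bmatrix}.\tag{3.2}$$

For $p=1$ this is a scaling of (2.3). A product with $L$ consists of $p$ independent products with $C$ and $O(p(n+m))$ further operations, and similarly for $L^T$.

Let $Q=[\,\tau_1T_1\ \cdots\ \tau_pT_p\,]$, so that $Q\zeta=T\Delta(\zeta)$. The matrix $QQ^T$ is diagonal, with entries $\sum_{k:\tau_k\le a_i}\tau_k^2/a_i^2\le4/3$. Therefore

$$\|Q\|^2\le\tfrac43,\qquad\|EQ\|^2\le\tfrac83,\qquad\|L\|^2\le\tfrac{11}3.\tag{3.3}$$

The key step is to decompose null vectors of $C$ stably with respect to the scaled norm.

**LEMMA 3.1.** *If $C\Delta=0$, there is a vector $\zeta$ such that $\Delta(\zeta)=\Delta$, $C_k\zeta_k=0$ for all $k$, and*

$$\|\zeta\|^2\le\tfrac83\,\theta^2\chi^2\,\|T\Delta\|^2.$$

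*Proof.* Let $\Pi_k$ be the orthogonal projector onto the null vectors of $C$ supported in $\mathcal I_k$. These subspaces are nested, $\Pi_0=0$ by Lemma 2.1, and $\Pi_p\Delta=\Delta$.

Fix $k$ and write $\Delta=\Delta'+\Delta''$, with $\Delta'$ supported in $\mathcal I_k$ and $\Delta''$ outside it. Then $C\Delta''=-C\Delta'$ lies in the range of $C_k$. Hence $\Delta'+C_k^+C\Delta''$ is a null vector of $C$ supported in $\mathcal I_k$, and

$$\|\Delta-\Pi_k\Delta\|^2\le\|\Delta''\|^2+\|C_k^+C\Delta''\|^2\le2\chi^2\sum_{i\notin\mathcal I_k}\Delta_i^2.\tag{3.4}$$

Set

$$\tau_k\zeta_k=(\Pi_k-\Pi_{k-1})\Delta=\Pi_k(\Delta-\Pi_{k-1}\Delta).$$

Then $C_k\zeta_k=0$ and $\Delta(\zeta)=\Delta$. With $t=T\Delta$, bound (3.4) gives

$$\|\zeta\|^2\le2\chi^2\sum_{k=1}^p\ \sum_{i\notin\mathcal I_{k-1}}\frac{a_i^2}{\tau_k^2}\,t_i^2.$$

An index $i\in\mathcal I_j\setminus\mathcal I_{j-1}$ occurs exactly for $k\le j$. By (3.1), its total coefficient in the double sum is at most $\theta^2\sum_{k\le j}\tau_j^2/\tau_k^2\le\frac43\theta^2$. □

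**THEOREM 3.2.** *Let $v,w>0$, and take any layering with spread $\theta$ and any splitting of $\xi$. Then (3.2) is consistent, and $\Delta(\zeta)$ solves (2.3) for every solution $\zeta$. Moreover,*

$$\|L^+b\|\le\tfrac{11}3\,\theta\chi^2\|f\|+\sqrt{8/3}\;\theta\chi\|g\|,\tag{3.5}$$

$$\|L^+\|\le4.02\,\theta\chi^2,\qquad\kappa(L)\le8\,\theta\chi^2.\tag{3.6}$$

*In particular, $\kappa(L)\le16\chi^2$ for the dyadic layering.*

*Proof.* Take any $g$ and any $f_k\in\mathrm{range}(C_k)$. Put $\zeta'_k=\alpha C_k^+f_k$, so that $\|\zeta'\|\le\chi\|f\|$. By Lemma 2.1 there is a vector $\Delta$ with $C\Delta=0$ and $ET\Delta=g-EQ\zeta'$, and it satisfies

$$\|T\Delta\|\le\|g\|+\sqrt{8/3}\,\chi\|f\|.$$

Let $\zeta''$ be its decomposition from Lemma 3.1. Then $L(\zeta'+\zeta'')=(f,g)$ and

$$\|\zeta'+\zeta''\|\le\chi\|f\|+\sqrt{8/3}\,\theta\chi\big(\|g\|+\sqrt{8/3}\,\chi\|f\|\big).$$

This proves consistency and (3.5). Every vector in the range of $L$ has the form just considered, so $\|L^+\|\le(\frac{121}9+\frac83)^{1/2}\theta\chi^2$. Together with (3.3) this gives (3.6).

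Finally, if $L\zeta=b$, then $C\Delta(\zeta)=\alpha\sum_k\tau_kf_k=-\xi$ and $ET\Delta(\zeta)=g$. □

The iterate affects $\chi$ only through the sets $\mathcal I_k$. This dependence can also be removed.

**PROPOSITION 3.3.** *For all iterates and layerings,*

$$\chi\le\bar\chi:=\alpha\max_{\hat C}\|\hat C^{-1}\|,$$

*where $\hat C$ ranges over the nonsingular submatrices of $C$ of order $n+m$.*

*Proof.* Choose columns of $C_k$ that form a basis of its range, and complete them to such a matrix $\hat C$. If $r\in\mathrm{range}(C_k)$, then $\hat C^{-1}r$ is supported on the chosen columns. Hence $\|C_k^+r\|\le\|\hat C^{-1}r\|$. □

Thus $\kappa(L)\le16\bar\chi^2$ for the dyadic layering, whatever $c$, $d$ and the iterate are. For instance, if $H=0$ and $J$ is totally unimodular, then $\hat C^{-1}$ has entries $0,\pm1$, and $\bar\chi\le\alpha(n+m)$.

*Remark 1.* In the late stage on a fixed problem, three layers suffice. Consider feasible iterates for (2.1) with $v_iw_i\ge\gamma\mu$ for a fixed $\gamma>0$, and let $\mu\to0$. It is known that each pair $(v_i,w_i)$ is then of exact order $(1,\mu)$, $(\mu,1)$ or $(\sqrt\mu,\sqrt\mu)$, and that the last case is absent if a strictly complementary solution exists; see [15]. The weights are therefore of order $\mu^{-1/2}$, $1$ or $\mu^{1/2}$. Taking the least weight in each group as a threshold gives $p\le3$, with $\theta$ independent of $\mu$.

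Under strict complementarity we get $p=2$. Let $B$ index the pairs of order $(1,\mu)$. Back substitution gives $\|C_1^+\|\le1+\alpha\|M_{BB}^+\|$, while $\|C_2^+\|\le1$. The requirement in [18] that $M_{BB}^{-1}$ exist and be of moderate size is thus replaced by a dependence on the pseudoinverse.

## 4. Recovering the inexact step

A small residual in (3.2) guarantees an accurate scaled step, however the approximate solution was obtained.

**PROPOSITION 4.1.** *Let $t$ be the exact scaled step. For any $\hat\zeta$,*

$$\|Q\hat\zeta-t\|\le3\chi\,\|L\hat\zeta-b\|.$$

*Proof.* Write $L\hat\zeta-b=(r',r_0)$, where $r'=(r_1,\dots,r_p)$ and $r_k\in\mathrm{range}(C_k)$. Put $\zeta'_k=\alpha C_k^+r_k$ and $\zeta''=\hat\zeta-L^+b-\zeta'$. Then $C\Delta(\zeta'')=0$ and $EQ\zeta''=r_0-EQ\zeta'$. Lemma 2.1 and (3.3) yield

$$\|Q\hat\zeta-t\|\le\|Q\zeta'\|+\|Q\zeta''\|\le\|r_0\|+\big(\sqrt{4/3}+\sqrt{8/3}\big)\chi\|r'\|.$$

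The Cauchy–Schwarz inequality completes the proof. □

On a consistent system with effective condition number $\kappa$, LSQR [21] started from zero satisfies, in exact arithmetic, the conjugate gradient bound

$$\|L\zeta^{(j)}-b\|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^j\|b\|.$$

Combining this with Theorem 3.2, Proposition 4.1 and (2.5) gives the following result.

**COROLLARY 4.2.** *Use the dyadic layering and let $\eta\in(0,1)$. LSQR reaches $\|L\hat\zeta-b\|\le\eta\|b\|$ within $\lceil8\chi^2\ln(2/\eta)\rceil$ iterations. The errors $\delta v,\delta w$ in the step $\Delta(\hat\zeta)$ then satisfy*

$$\|(V^{-1}\delta v,\ W^{-1}\delta w)\|\le\frac{3\chi\eta\|b\|}{\min_i\sqrt{v_iw_i}}.\tag{4.1}$$

Suppose that the iterates are bounded, $v_iw_i\ge\gamma\mu$, $\|\xi\|=O(\mu)$ and $h=\sigma\mu e-VWe$. Then $1/\tau_p=O(\mu^{-1/2})$, so $\|b\|=O(\sqrt\mu)$ for the trivial splitting. The bound in (4.1) is then $O(\eta)$, uniformly in $\mu$. The error bound for a variable of size $\mu$ is thus smaller by a factor $\mu$ than for a variable of size one. This is the pattern found in [18] under nondegeneracy.

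## 5. Computational errors

We now use the standard model of binary floating point arithmetic [13], with unit roundoff $\mathbf u$ and no underflow or overflow. The data $H,J,\alpha,v,w,\xi,h$ are floating point numbers. We take the trivial splitting and the dyadic layering. The latter is found exactly, because $a_i\ge2^j$ is equivalent to $v_i\ge4^jw_i$ for $i\le\nu$, and similarly for $i>\nu$.

In this section $O(\cdot)$ hides absolute constants only. Let $\varepsilon=(n+m)^{3/2}\mathbf u$. The entries of $L$ and $b$ are computed with relative error $O(\mathbf u)$. Each row and column of $L$ has $O(n+m)$ nonzeros, and $\|\,|L|\,\|\le\sqrt{n+m}+2$. Hence a computed product of $L$ or $L^T$ with a vector $\phi$ has error $O(\varepsilon\|\phi\|)$.

We analyze the second-order Richardson iteration, since its behavior under perturbations is easy to control; compare [8]. Let $K\ge17\chi^2$ and $\rho=(K-1)/(K+1)$. A *sweep* with input $r$ performs $\lceil2K\ln K\rceil$ steps of

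$$\phi_{j+1}=\phi_j+\rho^2(\phi_j-\phi_{j-1})+\tfrac14(1+\rho)^2L^T(r-L\phi_j),\qquad\phi_{-1}=\phi_0=0.$$

**LEMMA 5.1.** *There is an absolute constant $c_0>0$ with the following property. If $\varepsilon K^4\ln K\le c_0$, then for every input $r$, consistent or not, the computed output $\phi$ of a sweep satisfies $\|\phi-L^+r\|\le\|r\|/8$.*

*Proof.* Let $A=(1+\rho^2)I-\frac14(1+\rho)^2L^TL$. Define $P_{-1}=0$, $P_0=I$ and $P_{j+1}=AP_j-\rho^2P_{j-1}$. If $\delta_i$ is the error committed in step $i$, then

$$\phi_j-L^+r=-(P_j-\rho^2P_{j-1})L^+r+\sum_{i<j}P_{j-1-i}\,\delta_i.\tag{5.1}$$

By (3.3) and (3.6), the nonzero singular values of $L$ lie in $[2/K,2]$. On $\mathrm{range}(L^T)$ the eigenvalues of $A$ therefore have the form $2\rho\cos\psi$. Those of $P_j$ are $\rho^j\sin((j+1)\psi)/\sin\psi$, of modulus at most $(j+1)\rho^j$. On the null space of $L$, $P_j$ is multiplication by $1+\rho^2+\dots+\rho^{2j}$. Hence $\|P_j\|\le1/(1-\rho)\le K$.

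The first term in (5.1) has norm at most $(2j+1)\rho^jK\|r\|/2$. This never exceeds $K(K+1)\|r\|/2$. At the last step it is below $\|r\|/16$, because $\rho^j\le K^{-4}$ and $K\ge17$.

As long as the iterates are bounded by $K^2\|r\|$, we have $\delta_i=O(\varepsilon K^2\|r\|)$. The sum in (5.1) is then $O(\varepsilon K^4\ln K)\|r\|$, which is at most $\|r\|/16$ for small $c_0$. By (5.1), the next iterate is again bounded by $K^2\|r\|$. Induction completes the proof. □

We use sweeps within iterative refinement in working precision. Starting from $\zeta^0=0$, we apply a sweep to the computed residual $b-L\zeta^i$ and add its output to $\zeta^i$.

**THEOREM 5.2.** *Let $v,w>0$ and $K\ge17\chi^2$. Suppose that $\varepsilon K^4\ln K\le c_0$, with $c_0$ a sufficiently small absolute constant. After $\lceil\log_2(1/\varepsilon)\rceil$ sweeps, the computed step $\hat\Delta$ and the solution $\Delta$ of (2.3) satisfy*

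$$\|T(\hat\Delta-\Delta)\|=O(\varepsilon\chi^2)\Big(\|g\|+\frac{\chi\|\xi\|}{\alpha\tau_p}\Big).$$

*Proof.* Let $\zeta^*=L^+b$ and $Z=\|\zeta^*\|$, so that $\|b\|\le2Z$. Let $r^i=b-L\zeta^i$ be the exact residual, which lies in the range of $L$. Assume inductively that $\zeta^0,\dots,\zeta^i$ have norm at most $2Z$.

The computed residual is $r^i+\delta^i$ with $\delta^i=O(\varepsilon Z)$. Let $\Pi$ be the orthogonal projector onto the null space of $L$. Then $\zeta^i+L^+r^i=\zeta^*+\Pi\zeta^i$, so the updated vector has norm $O(Z)$ before rounding. Lemma 5.1 now gives

$$\zeta^{i+1}=\zeta^i+L^+(r^i+\delta^i)+\psi^i,\qquad\|\psi^i\|\le\tfrac18\|r^i\|+O(\varepsilon Z).$$

It follows that $r^{i+1}=-LL^+\delta^i-L\psi^i$. Thus $\|r^{i+1}\|\le\frac14\|r^i\|+O(\varepsilon Z)$, and

$$\|r^j\|\le2Z\,4^{-j}+O(\varepsilon Z),\qquad j\le i+1.$$

Moreover, $\zeta^{i+1}=\zeta^*+\sum_{j<i}\Pi\psi^j+L^+\delta^i+\psi^i$. Hence

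$$\|\zeta^{i+1}\|\le\tfrac43Z+O((K+i)\varepsilon Z)\le2Z,$$

which closes the induction.

The final residual is $O(\varepsilon Z)$, so Proposition 4.1 bounds the scaled error by $O(\varepsilon\chi Z)$. Forming $\Delta(\zeta)$ adds a scaled error $O(p\mathbf u)\|Q|\zeta|\|=O(\varepsilon Z)$. The claim follows from (3.5). □

The required precision does not depend on $\mu$. Under the conditions stated after Corollary 4.2, the error in each component of $(\Delta v,\Delta w)$ is at most a fixed multiple of $\mathbf u$ times the corresponding component of the iterate. Note that the theorem takes $\xi$ as given. A residual $\xi$ recomputed in floating point need not remain $O(\mu)$.

*Remark 2.* Rounding the data can destroy a rank deficiency and make $\chi$ huge. However, the proof uses $H$ and $J$ only through products with relative error $O(\varepsilon)$. Theorem 5.2 therefore also holds with $\chi$ and $\Delta$ referring to the data before rounding.

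## 6. An inexact Interior Point method

Inexact IP methods usually control an unscaled residual at the level $O(\mu)$ [9, 18]. With (3.2), a fixed relative tolerance suffices, provided the infeasibility is carried between iterations in split form. In this section arithmetic is exact and $\mu$ denotes the path parameter.

We start from a feasible point with $v,w>0$ and $\|VWe-\mu e\|\le\mu/5$, and we set $f=0$. One iteration is as follows.

1. Set $\mu_+=(1-\frac1{10\sqrt\nu})\mu$ and $h=\mu_+e-VWe$.
2. With the dyadic layering, run LSQR on (3.2) until $r=L\hat\zeta-b=(r_1,\dots,r_p,r_0)$ satisfies $\|r\|\le\eta\|b\|$.
3. Take the full step $\Delta(\hat\zeta)$, and form the new weights $a_i^+$ and thresholds $\tau_j^+$.
4. For each old layer $k$, let $\tau^+_{j(k)}$ be $\min\{a_i^+:i\in\mathcal I_k\setminus\mathcal I_0\}$ rounded down to a power of two. Set
$$f_j^+=-\sum_{k:\,j(k)=j}(\tau_k/\tau_j^+)\,r_k.$$

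**THEOREM 6.1.** *Suppose that each iteration uses a tolerance $0<\eta\le\eta_0=1/(100\bar\chi)$. Then all iterates satisfy $v,w>0$ and $\|VWe-\mu e\|\le\mu/5$. An iteration with tolerance $\eta$ takes at most $\lceil8\bar\chi^2\ln(2/\eta)\rceil$ LSQR steps. It produces a pair $(v,w)$ within componentwise relative distance $3\bar\chi\eta$ of that of a strictly feasible point.*

*Proof.* We add to the induction hypothesis that $f$ is a splitting of $\xi$ with $\|f\|\le\eta_0\sqrt\mu$. We have $0.8\mu\le v_iw_i\le1.2\mu$ and $\|h\|\le0.3\mu$. Hence $\|g\|\le\|b\|\le0.34\sqrt\mu$ and $\|r\|\le0.34\eta\sqrt\mu$.

By Lemma 2.1, the exact scaled step for the right-hand side $(0,g)$ has norm at most $\|g\|$. Applying Proposition 4.1 to that right-hand side, we find that $\hat t=Q\hat\zeta$ satisfies

$$\|\hat t\|\le\|g\|+3\bar\chi(\|f\|+\|r\|)\le0.39\sqrt\mu.$$

By (2.5), each component of $(v,w)$ changes by less than half its value. The new iterate is therefore positive, and each weight changes by a factor in $[1/2,2]$. Since $E\hat t=g+r_0$,

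$$v_i^+w_i^+=\mu_++\sqrt{v_iw_i}\,(r_0)_i+(\hat t_v)_i(\hat t_w)_i.$$

Consequently,

$$\|V_+W_+e-\mu_+e\|\le\sqrt{1.2\mu}\,\|r\|+\tfrac12\|\hat t\|^2\le0.081\mu\le\mu_+/5.$$

The new infeasibility is $\xi+C\Delta(\hat\zeta)=\alpha\sum_{k=1}^p\tau_kr_k$, with $r_k\in\mathrm{range}(C_k)$. The new index set for threshold $\tau^+_{j(k)}$ contains $\mathcal I_k$, so $f^+$ is a splitting. For fixed $j$, the ratios $\tau_k/\tau_j^+$ in step 4 are distinct members of $\{1/2,1,2\}$. Thus

$$\|f^+\|\le\sqrt{21/4}\,\|r\|\le0.78\,\eta_0\sqrt\mu\le\eta_0\sqrt{\mu_+},$$

and the induction is complete.

The LSQR count follows from Corollary 4.2. The exact step satisfies the feasibility equations, and by (4.1) it differs from the computed step by at most $1.15\bar\chi\eta$ relative to the old components. This is less than $3\bar\chi\eta<1$ relative to the new ones. □

Reducing $\mu$ by a factor $\epsilon$ takes $\lceil10\sqrt\nu\ln(1/\epsilon)\rceil$ iterations. All of them can use $\eta=\eta_0$, except that the last uses the tolerance wanted for final feasibility.

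## 7. Lower bounds

We now ask whether another formulation could be better conditioned, or smaller. We consider problem (2.1) with $\xi=0$ and $\|g\|=1$. All examples have $\|M\|\le3$, and we fix $\alpha=4$. The quantity $\chi$ refers to the dyadic layering.

**DEFINITION 7.1.** Fix the iterate and $g$. A *formulation* on a family of matrices $M$ consists of a matrix $F(M)$ depending affinely on $M$, together with a vector $b$ and a matrix $R$ independent of $M$. For each $M$ in the family, $F(M)\zeta=b$ must be consistent, and each solution must satisfy $R\zeta=t_v$. The formulation has *$q$ copies* if

$$F(M)=F(0)+\sum_{j=1}^qA_jM_jB_j,\qquad M_j\in\{M,M^T\},$$

with $A_j$ and $B_j$ independent of $M$.

The size of $F$ is arbitrary, and all coefficients may depend on the iterate and on $g$ in any way. The definition covers the unreduced and augmented systems, with any scaling determined by the iterate. It covers (3.2), which has $p$ copies. It does not cover preconditioners computed from $M$.

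**LEMMA 7.2.** *Suppose that $(F_0+\lambda F_1)\zeta=b$ is consistent and that $\|(F_0+\lambda F_1)^+\|$ is bounded for $\lambda\in[0,\lambda_0]$, where $\lambda_0>0$. Then, for all small $\lambda\ge0$, a solution is*

$$\zeta(\lambda)=(I+\lambda F_0^+F_1)^{-1}F_0^+b.$$

*Proof.* We have $\zeta=F_0^+(b-\lambda F_1\zeta)$, so $r=(F_0+\lambda F_1)\zeta-b$ is orthogonal to the range of $F_0$. By consistency, $r$ lies in the range of $F_0+\lambda F_1$. Hence

$$\|r\|^2=\lambda\,r^TF_1(F_0+\lambda F_1)^+r=O(\lambda)\|r\|^2,$$

and $r=0$ for small $\lambda$. □

The next two theorems use the same construction. Let $\beta\ge2$, and let $G$ be a square matrix with positive semidefinite symmetric part and $\|G\|\le2$. For a unit vector $\phi_0$, set

$$M=\begin{bmatrix}G&-I/\beta\\I/\beta&0\end{bmatrix},\qquad v=(\beta e,e),\qquad w=(e/\beta,e),\qquad g=(0,\phi_0).\tag{7.1}$$

There are three layers, with weights $\beta$, $1$ and $1/\beta$. The matrix $C_1$ is the first block column of $M$, so $\|C_1^+\|\le\beta$. The matrix $C_2$ contains the columns of $-\mathrm{diag}(I/\beta,I)$, and $C_3$ contains those of $-I$. Hence $\chi\le4\beta$.

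In block form, the Newton equations are

$$\Delta w=M\Delta v,\qquad\Delta w_1=-\Delta v_1/\beta^2,\qquad\Delta v_2+\Delta w_2=\phi_0.$$

They show that the second block of $t_v$ is

$$\Delta v_2=\phi_0-(2I+\beta^2G)^{-1}\phi_0.\tag{7.2}$$

**THEOREM 7.3.** *In (7.1), let $\phi_0=e/\sqrt2$, and let $G$ range over the diagonal matrices of order two with entries in $[0,2]$. These are convex quadratic programs with $\chi\le4\beta$. Every formulation on this family satisfies $\sup_M\kappa(F(M))\ge\beta^2/8$.*

*Proof.* Write $F[G]$ for $F(M)$, and assume that the supremum $\kappa$ is finite. Among $0$, $\mathrm{diag}(1,0)$ and $\mathrm{diag}(0,1)$, let $G_0$ maximize $\|F[G]\|$, and call the maximum $\Lambda$. Since $t_v\ne0$, we have $b\neq0$ and so $\Lambda>0$. Now $F[G_0+\lambda I]=F_0+\lambda F_1$, where $F_0=F[G_0]$ and

$$F_1=F[\mathrm{diag}(1,0)]+F[\mathrm{diag}(0,1)]-2F[0],\qquad\|F_1\|\le4\Lambda.$$

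For $0\le\lambda\le1/8$ we have $\|F_0+\lambda F_1\|\ge\Lambda/2$, so its pseudoinverse has norm at most $2\kappa/\Lambda$.

By Lemma 7.2, the rational functions $t_v(\lambda)$ and $R\zeta(\lambda)$ agree on an interval, and hence coincide. Since $\|F_0^+F_1\|\le4\kappa$, they have no pole in $|\lambda|<1/(4\kappa)$. But $G_0$ has a zero diagonal entry, so (7.2) has a pole at $\lambda=-2/\beta^2$. Therefore $1/(4\kappa)\le2/\beta^2$. □

The same obstruction applies to algorithms that are not based on a formulation. In one *round*, an algorithm chooses up to $q$ vectors, using all earlier answers, and receives their products with $M$ and $M^T$.

**THEOREM 7.4.** *Let $\beta\ge2$, $0<\epsilon\le\beta^{-4}$, $q,\ell\ge1$ and $n=m=2(q+1)(\ell+1)$. Suppose that a deterministic algorithm is given $v,w,g$ and accesses $M$ only through $\ell$ rounds. If it computes $t_v$ with error at most $\epsilon$ whenever $H=0$, $\|M\|\le3$ and $\chi\le4\beta$, then*

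$$\ell+2\ge\tfrac18\beta^2\ln(1/\epsilon).$$

*Proof.* Use (7.1) with

$$G=\tfrac12\sum_{i=0}^{\ell}(\phi_{i+1}\phi_i^T-\phi_i\phi_{i+1}^T),$$

where $\phi_0,\dots,\phi_{\ell+1}\in\mathbb R^n$ are orthonormal and supported alternately on the first and second half of the coordinates. Then $\|G\|\le1$ and $G=\left[\begin{smallmatrix}0&-Y^T\\Y&0\end{smallmatrix}\right]$ for some $Y$. Up to a symmetric permutation, $M$ corresponds to $H=0$ and $J=\left[\begin{smallmatrix}Y&-I/\beta\\I/\beta&0\end{smallmatrix}\right]$.

Fix $\phi_0$. Once the queries of round $j$ are known, choose $\phi_j$ orthogonal to the previous $\phi_i$ and to the first blocks of all queries so far. Choose $\phi_{\ell+1}$ in the same way after the last round. The dimension permits these choices. The answers in round $j$ involve only $\phi_0,\dots,\phi_j$, so the construction is consistent. The output is the same for both signs of $\phi_{\ell+1}$.

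Let $\gamma=2/\beta^2$. On the span of the $\phi_i$, the matrix $\gamma I+G$ is tridiagonal. Its leading minors satisfy $D_0=1$, $D_1=\gamma$ and $D_j=\gamma D_{j-1}+D_{j-2}/4$, whence $0<D_j\le(\gamma+1/2)^j$. By Cramer's rule, the coefficient of $\phi_{\ell+1}$ in (7.2) has modulus

$$\frac{2^{-(\ell+1)}}{\beta^2D_{\ell+2}}\ge\frac2{\beta^2}\exp\Big(-\frac{4(\ell+2)}{\beta^2}\Big).$$

For one of the two signs, the error is at least this large. Therefore

$$\frac{4(\ell+2)}{\beta^2}\ge\ln\frac2{\epsilon\beta^2}\ge\frac12\ln\frac1\epsilon.\qquad\square$$

For such $\epsilon$, Section 4 gives a matching upper bound of $O(\beta^2\ln(1/\epsilon))$ rounds, with $p$ vectors per round.

We finally turn to the number of copies. Here the recovery of the step must also be taken into account, since a relative residual $\eta$ guarantees only an error $\eta\|R\|\|F^+\|\|b\|$ in $t_v$. We set

$$\hat\kappa=\|F(M)^+\|\max\{\|F(M)\|,\ \|R\|\|b\|\}.$$

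By (3.3) and (3.6), the dyadic layered system satisfies $\hat\kappa\le16\chi^2$.

**THEOREM 7.5.** *Let $n=m=p\ge2$, $H=0$ and $g=(e/\sqrt p,0)$. For $\omega=2,4,8,\dots$, consider the iterate*

$$x_k=z_k=\tau_k,\qquad s_k=y_k=1/\tau_k,\qquad\tau_k=\omega^{p+1-2k},$$

*which has $p$ dyadic layers. Suppose that for each $\omega$ there is a formulation with $q$ copies on the family $\|J\|\le1$, and that $\hat\kappa\le\Phi(\chi)$ for a finite nondecreasing function $\Phi$ independent of $\omega$. Then $q\ge p/2$.*

*Proof.* The weights equal the components of the iterate. The set $\mathcal I_k$ contains $x_l,z_l$ for $l\le k$ and $y_l,s_l$ for $l>p-k$. In particular, $\chi$ does not depend on $\omega$. If $J$ is upper triangular, the nonzero rows of each $C_k$ contain a negative identity matrix, so $\chi\le4$.

Let $\tilde J_{kl}=J_{kl}\tau_l/\tau_k$. The scaled feasibility equations are $t_z=\tilde Jt_x$ and $t_s=-\tilde J^Tt_y$. Together with $Et=g$ they give

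$$t_x=(I+\tilde J^T\tilde J)^{-1}e/\sqrt p,\qquad t_y=-\tilde Jt_x.\tag{7.3}$$

Multiplying the equations and the unknowns by scalars, we may assume $\|R\|=\|b\|=1$. Then $\|F^+\|\le\Phi(\chi)$. If $J=0$ or $J=e_ke_l^T$, at least $p-1$ entries of $t_x$ equal $1/\sqrt p$. For these matrices $\|F^+\|\ge\|t_v\|\ge1/\sqrt2$, and so $\|F\|\le\sqrt2\,\Phi(\chi)$. Write $F=F_0+F_1(J)$ with $F_1$ linear. It follows that $F_1$ is bounded uniformly in $\omega$.

Define the matrix $\Gamma_\omega\in\mathbb R^{p\times p}$ by

$$\sum_{k,l}(\Gamma_\omega)_{kl}J_{kl}=(0,e)^TRF_0^+F_1(J)F_0^+b.$$

These matrices are uniformly bounded. Each copy of $M$ contains $J$ and $J^T$ once, so it contributes a matrix of rank at most two. Hence $\mathrm{rank}\,\Gamma_\omega\le2q$.

For $k\le l$, Lemma 7.2 applies to $J=\lambda e_ke_l^T$. It shows that the derivative of $e^Tt_y$ at $\lambda=0$ is $-(\Gamma_\omega)_{kl}$. Comparing with (7.3), we obtain

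$$(\Gamma_\omega)_{kl}=\omega^{-2(l-k)}/\sqrt p,\qquad k\le l.$$

A limit point of $\Gamma_\omega$ as $\omega\to\infty$ is thus lower triangular with nonzero diagonal. Its rank is $p$, and it is also at most $2q$. □

## 8. Conclusions

In convex quadratic programming, the ill-conditioning due to the IP iterate can be removed without factorization, at every stage of the method and regardless of degeneracy. What remains is governed by unweighted submatrices of the data, through the factor $\chi^2$. The price is one copy of the feasibility equations per layer. Within the class of Definition 7.1, both costs are necessary up to constant factors.

The quantity $\bar\chi$ can be exponentially large in the dimension, and we have not tested the method numerically. Our lower bounds treat sequential products and copies separately. Whether every matrix-free algorithm needs order $p\chi^2$ products in total remains open.
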